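# Subspace Cuts, Linear Codes and Undecidability for Groupcasting over Broadcast Networks: A Classification of Message Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** One source groupcasts independent messages to $K$ receivers across an acyclic network of noiseless links. For every finite field, we determine exactly the message sets for which linear codes over that field achieve the capacity region of all such networks. Call a receiver *selective* if it does not desire every message. There are two families: the known one, in which each message is desired by at most one selective receiver, and a new one, in which each message is undesired by at most one receiver and at most three receivers are selective. When each message is undesired by at most one receiver, we also obtain, for any $K$, the linear capacity region of every such network and the capacity region of every linear deterministic broadcast channel. These results rest on a min-cut theorem whose cuts assign a subspace to each node. In contrast, if two receivers both desire one message and neither desires another, then membership in the capacity region is undecidable. For three receivers, every message set thus has either a finite min-cut formula or an undecidable capacity problem.

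## I. Introduction

A signal that reaches several receivers helps those that desire its content and burdens those that do not. The difficulty of balancing these effects depends on the channel. It also depends on the *message set*, which lists the groups of receivers to which messages are addressed.

Romero and Varanasi [1] gave an inner bound for the broadcast channel (BC) with an arbitrary message set, and tested it on combination networks, the simplest noiseless networks with one source. Capacity results for combination networks cover three receivers [2], symmetric rates and links [3], [4], two nested messages with up to three receivers that desire only the common one [5], and two messages that each omit one receiver [6]. Each concerns a particular kind of message set, which raises the question of what makes a message set solvable.

For single-source networks of arbitrary topology, the cut-set bound is tight for multicast [7], for the two-level multicast of Koetter and Médard [8], and for two receivers [9]–[11]. Grokop and Tse [2] record the case of three or more receivers as open. The known hardness results either let the number of receivers grow with the instance [12], [13] or use several separate sources [14]–[16].

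Here, we fix the message set, let the network vary, and classify all message sets. Call a message set *rigid* if, for any two of its messages, at most one receiver desires the first but not the second. A rigid message set is either two-level or *all-but-one*, meaning that each message is undesired by at most one receiver. Our results are as follows.

1. For all-but-one message sets and any $K$, we find the linear capacity region of every acyclic single-source network of linear deterministic BCs (Theorem 1).
2. That region is the capacity region if the network is a single BC (Theorem 2), or if it consists of point-to-point links and at most three receivers are selective (Theorem 3). The latter result contains the two-receiver theorem.
3. For every non-rigid message set, membership in the capacity region is undecidable, and linear codes can be suboptimal over all fields at once (Theorem 4). Three receivers and two messages suffice.
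4. Linear codes over a given finite field are optimal on all networks of point-to-point links exactly for two-level message sets and for all-but-one message sets with at most three selective receivers (Theorem 5).

For all-but-one message sets with four or more selective receivers, we do not determine the capacity region of general multi-hop networks, only the linear capacity region.

Achievability combines source pre-encoding [8] with the theory of noncommutative rank [18], [19]. The undecidability proof follows Chan and Grant [13] in encoding an entropy vector with two nested demands. It then merges all decoding requirements into three receivers, by a chained form of the butterfly device used for two-unicast networks in [15], [16]. Its last step is a theorem of Yashfe [17].

## II. Preliminaries

### A. Broadcast networks

Fix a finite field $\mathbb F$ of size $q$. Rates and entropies are in base $q$.

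A *linear broadcast network* is a directed acyclic graph with a source $s$, which has no incoming edges, and distinct receivers $t_1,\dots,t_K$, which have no outgoing edges. In each use, every node $u$ other than a receiver sends $X_u\in\mathbb F^{m_u}$, where $m_u\ge1$. For each edge $(u,v)$, node $v$ observes $G_{uv}X_u$, where $G_{uv}$ is a fixed matrix. Two cases are of special interest.

- In a *linear deterministic BC*, the only nodes are the source and the receivers.
- In a *wired network*, $G_{uv}$ selects $c(u,v)$ coordinates, and distinct edges select disjoint coordinates. Each edge is then a link of capacity $c(u,v)$.

A link is *wide* if its capacity is a sufficiently large integer.

A code operates on blocks of $n$ uses. The source encodes the messages, and each other node encodes what it has observed. The *capacity region* is the closure of the rates achievable with vanishing error probability. The *$\mathbb F$-linear capacity region* is the closure of the rates of error-free codes whose encoders and decoders are $\mathbb F$-linear. A linear code over a finite extension of $\mathbb F$ is an $\mathbb F$-linear block code. The capacity region of a wired network does not depend on $q$.

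### B. Message sets

As in [1], the message set $\mathsf E$ is a family of non-empty subsets of $[1{:}K]$. The messages $M_S$, $S\in\mathsf E$, are independent and uniform. Message $M_S$ has rate $R_S$ and is desired by the receivers in $S$. Every receiver desires some message.

Put $\mathsf W_j=\{S\in\mathsf E:j\in S\}$ and $R(\mathsf G)=\sum_{S\in\mathsf G}R_S$. Receiver $j$ is *selective* if $\mathsf W_j\ne\mathsf E$, and $J$ is the set of selective receivers. Write $\bar\jmath=[1{:}K]\setminus\{j\}$.

**Definition 1.** The message set $\mathsf E$ is

- *rigid* if $|S\setminus T|\le1$ for all $S,T\in\mathsf E$;
- *two-level* if $|S\cap J|\le1$ for all $S\in\mathsf E$;
- *all-but-one* if it consists of the sets $\bar\jmath$, $j\in J$, and possibly $[1{:}K]$.

**Lemma 1.** *A message set is rigid if and only if it is two-level or all-but-one.*

*Proof.* Both kinds are clearly rigid. For the converse, delete the non-selective receivers from every set. The sets then have empty intersection and union $J$. Rigidity forces their sizes to differ by at most one, and a smaller set to lie inside every larger set.

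Suppose that two sizes $k$ and $k+1$ occur. Two distinct small sets cannot both lie in two distinct large sets. So either the small set is unique, and hence empty, or the large set is unique, and hence equal to $J$. These are the two alternatives.

Suppose instead that all sets have one size. If there is only one set, there is nothing to prove. Otherwise choose distinct $S,T$, and put $I=S\cap T$ and $U=S\cup T$. By rigidity, every set contains $I$ or lies in $U$. If $S'\not\subseteq U$ and $T'\not\supseteq I$, then $|S'\setminus T'|\ge2$. Hence either all sets contain $I$, so that $I=\emptyset$, or all lie in $U$, so that $U=J$. ∎

### C. Notation

For $A\subseteq[1{:}K]$, the min-cut value is

$$
\lambda(A)=\min_\Omega\sum_{u\notin\Omega}\operatorname{rank}\,(G_{uv})_{v\in\Omega}.
$$

Here $\Omega$ ranges over node sets that contain $t_j$ for all $j\in A$ and exclude $s$, and the matrices are stacked. Every achievable rate tuple obeys the cut-set bound

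$$
R\Big(\bigcup_{j\in A}\mathsf W_j\Big)\le\lambda(A). \tag{1}
$$

Let $\Bbbk$ be the algebraic closure of $\mathbb F$, and let

$$
P_A=\Big\{x\in\Bbbk^A:\sum_{j\in A}x_j=0\Big\}.
$$

For a $\Bbbk$-vector space $P$, the space $P^m$ consists of columns with $m$ entries from $P$. Scalar matrices act on such columns, so a linear code can be run on symbols from $P$.

## III. The Subspace-Cut Bound

An ordinary cut puts each node on one of two sides. We replace the two sides by the lattice of subspaces of a vector space.

**Definition 2.** A *labeling* $N$ assigns to each node $v$ a subspace $N_v$ of a finite-dimensional $\Bbbk$-space $P$. For each node $u$ other than a receiver, let

$$
\mathcal X_u(N)=\{X\in N_u^{m_u}:\text{ all entries of }G_{uv}X\text{ lie in }N_v\text{, for every edge }(u,v)\}.
$$

The value of the labeling is

$$
\operatorname{val}(N)=\sum_u\big(m_u\dim N_u-\dim\mathcal X_u(N)\big).
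$$

For $|A|\ge2$, a *subspace cut for $A$* is a labeling with $P=N_s=P_A$ and $N_{t_j}\subseteq\{x_j=0\}$ for all $j\in A$. Let $\mu(A)$ be the minimum of $\operatorname{val}(N)/(|A|-1)$ over these cuts.

In a wired network, each link is charged for the dimension lost along it:

$$
\operatorname{val}(N)=\sum_{(u,v)}c(u,v)\big(\dim N_u-\dim(N_u\cap N_v)\big). \tag{2}
$$

When $\dim P=1$ and $N_s=P$, a labeling is an ordinary cut with $\Omega=\{v:N_v=0\}$. In particular, $\mu(A)=\lambda(A)$ when $|A|=2$.

**Theorem 1.** *Let $\mathsf E$ be all-but-one. The $\mathbb F$-linear capacity region of any linear broadcast network over $\mathbb F$ is the set of non-negative rates with*

$$
R(\mathsf W_j)\le\lambda(\{j\})\quad\text{for all }j\in[1{:}K], \tag{3}
$$

$$
R(\mathsf E)\le\mu(A)\quad\text{for all }A\subseteq J,\ |A|\ge2. \tag{4}
$$

The proof uses two lemmas. The first produces a code when no labeling obstructs it. The second shows that only subspace cuts need to be checked.

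**Lemma 2.** *Fix $P$, a subspace $N_{t_j}\subseteq P$ for each receiver, and a positive integer $h$. Suppose that $\operatorname{val}(N)\ge h\dim N_s$ for every labeling with these receiver labels. Then, for some $d$, there are $\Bbbk$-linear encoders for $d$ uses and $dh$ source symbols with the following property: the only input $x\in P^{dh}$ for which each $t_j$ observes only symbols from $N_{t_j}$ is $x=0$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Suppose that $h\le\mu(A)$ for all $A\subseteq J$ with $|A|\ge2$. Then $\operatorname{val}(N)\ge h\dim N_s$ for every labeling by subspaces of $\Bbbk^J$ such that $N_s\subseteq P_J$ and $N_{t_j}\subseteq\{x_j=0\}$ for all $j\in J$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* We begin with the converse. Inequality (3) is a cut-set bound. For (4), take a linear code for $n$ uses with $h$ message symbols in total, and a subspace cut $N$ for $A$.

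Run the code on inputs $x\in P_A^h$. Call $x$ *good* if every node $v$ observes only symbols from $N_v$. Visit the nodes in topological order. If the inputs of $u$ lie in $N_u$, then so do the symbols it sends. At most $n(m_u\dim N_u-\dim\mathcal X_u(N))$ further linear conditions on $x$ put everything that $u$ delivers into the required subspaces. The good inputs therefore have codimension at most $n\operatorname{val}(N)$.

Write a good input as $(x_j)_{j\in A}$, with $x_j\in\Bbbk^h$ and $\sum_jx_j=0$. On input $x_j$, receiver $j$ observes zero. Since it decodes correctly, $x_j$ is supported on the symbols of $M_{\bar\jmath}$. These supports are disjoint, so every $x_j$ vanishes. Hence $(|A|-1)h\le n\operatorname{val}(N)$, which gives (4).

For achievability, it suffices to treat rational rates. Grouping uses into blocks scales all cut values, so we may take the rates to be integers. Put $h=R(\mathsf E)$. For linear encoders on $d$ uses, let $\mathcal K_j\subseteq\Bbbk^{dh}$ be the kernel of the map from the source input to the observation of $t_j$. We seek encoders such that

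(a) $\dim\mathcal K_j\le d\,(h-R(\mathsf W_j))$ for every $j$;

(b) the sum of the spaces $\mathcal K_j$, $j\in J$, is direct.

For any one $j$ with $R(\mathsf W_j)>0$, apply Lemma 2 with $P=\Bbbk$, $N_{t_j}=0$, all other receiver labels equal to $P$, and $R(\mathsf W_j)$ in place of $h$. Its hypothesis is (3). The resulting encoders, extended by zero on the remaining source symbols, satisfy (a) for that $j$.

Next apply Lemma 2 with $P=P_J$, with $N_{t_j}=P_J\cap\{x_j=0\}$ for $j\in J$, and with all other receiver labels equal to $P$. Its hypothesis follows from (4) and Lemma 3. Its conclusion is exactly (b).

Each of these requirements is a lower bound on the rank of a matrix whose entries are polynomials in the code coefficients. Each remains attainable when $d$ is replaced by a multiple. For a common $d$, they define finitely many non-empty Zariski-open sets, so one choice of encoders satisfies all of them.

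By (a) and (b), there is a decomposition $\Bbbk^{dh}=\bigoplus_{S\in\mathsf E}V_S$ with $\dim V_S=dR_S$ and $\mathcal K_j\subseteq V_{\bar\jmath}$ for $j\in J$. Moreover, $\mathcal K_j=0$ for $j\notin J$. Let the source place $M_S$ in $V_S$. Receiver $j$ learns the input modulo $\mathcal K_j$, and therefore learns all of its messages. All coefficients lie in a finite extension of $\mathbb F$. ∎

## IV. Specializations

In two settings, the bounds (3) and (4) hold for nonlinear codes as well.

### A. The $K$-receiver linear deterministic BC

Let receiver $j$ observe $Y_j=G_jX$, and let $\mathcal Y_j$ be the row space of $G_j$.

**Theorem 2.** *For any $K$ and any all-but-one message set, the capacity region of a linear deterministic BC is the set of non-negative rates with $R(\mathsf W_j)\le\dim\mathcal Y_j$ for all $j$ and*

$$
(|A|-1)\,R(\mathsf E)\le\sum_{j\in A}\dim\mathcal Y_j-\dim\bigcap_{j\in A}\mathcal Y_j \tag{5}
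$$

*for all $A\subseteq J$ with $|A|\ge2$. Linear codes achieve it.*

*Proof.* An optimal subspace cut takes the receiver labels as large as possible. Its value is the rank of the map $(x_j)_{j\in A}\mapsto(G_jx_j)_{j\in A}$ on tuples of input vectors that sum to zero. The kernel of this map has dimension

$$
\sum_{j\in A}\dim\ker G_j-\dim\sum_{j\in A}\ker G_j.
$$

Its rank is therefore the right side of (5), and Theorem 1 gives achievability.

For the converse, let $Z$ be a linear function of $X$ whose row space is $\bigcap_{j\in A}\mathcal Y_j$, of dimension $z$. Each message is desired by at least $|A|-1$ members of $A$. Shearer's and Fano's inequalities give

$$
(|A|-1)H(M_{\mathsf E}|Z^n)\le\sum_{j\in A}H(M_{\mathsf W_j}|Z^n)\le n\sum_{j\in A}(\dim\mathcal Y_j-z)+o(n).
$$

Adding $(|A|-1)H(Z^n)\le(|A|-1)nz$ yields (5). ∎

For a combination network, in which the receivers in $T$ share a link of capacity $C_T$, inequality (5) reads

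$$
(|A|-1)R(\mathsf E)\le\sum_T\min\{|T\cap A|,\,|A|-1\}\,C_T.
$$

Bounds of this form appear in [2]–[4]. Theorem 2 extends the result of [6] from two all-but-one messages to any number, and from combination networks to all linear deterministic BCs.

The optimal code uses rate-splitting in the sense of [1]. The part of $M_{\bar\jmath}$ placed in $\mathcal K_j$ is invisible to receiver $j$, and every receiver decodes the remainder.

### B. Wired networks with at most three selective receivers

Suppose that $J=\{1,2,3\}$. Partition the nodes into classes $\Omega_s,\Omega_1,\Omega_2,\Omega_3,\Omega_0$, with $s\in\Omega_s$ and $t_j\in\Omega_j\cup\Omega_0$ for $j\in J$. For distinct $i,j\in J$, weight the links as follows.

| Link | Weight |
|---|---|
| $\Omega_s\to\Omega_0$ | 2 |
| $\Omega_s\to\Omega_j$, $\ \Omega_i\to\Omega_j$, $\ \Omega_j\to\Omega_0$ | 1 |
| all others | 0 |

Let $\nu$ be the least weighted total capacity over all such partitions.

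**Theorem 3.** *Let $\mathsf E$ be all-but-one with $|J|\le3$. The capacity region of any wired network is the set of non-negative rates that satisfy the cut-set bounds (1) and, if $|J|=3$, the bound*

$$
2R(\mathsf E)\le\nu. \tag{6}
$$

*Linear codes over any finite field achieve it.*

*Proof.* Any two receivers together desire all messages, so (4) is a cut-set bound when $|A|=2$. By Theorem 1, it remains to show for $J=\{1,2,3\}$ that $\nu=2\mu(J)$, and that (6) holds for all codes.

The space $P_J$ is a plane. A partition corresponds to the subspace cut that labels $\Omega_s$ by $P_J$, $\Omega_j$ by the line $\{x_j=0\}$, and $\Omega_0$ by $0$. The weights are those in (2).

Suppose that a subspace cut uses some other line. Relabel all nodes that carry this line either by $P_J$ or by $0$, and average the values of the two resulting cuts. A link from a node labeled $P_J$ into the class, or from the class to a node labeled $0$, keeps its weight $1$ on average. A link between the class and a different line drops from $1$ to $1/2$. No other weight changes. One of the two relabelings thus does not increase the value. Repeating this step gives $\nu=2\mu(J)$.

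Now fix a partition and an arbitrary code. We grow collections of link signals $\mathcal A\subseteq\mathcal A_j$, $j=1,2,3$, all initially empty, and track

$$
\Phi=H(\mathcal A_1)+H(\mathcal A_2)+H(\mathcal A_3)-H(\mathcal A).
$$

Process the links in topological order of their tails. We maintain that every processed signal entering $\Omega_j$ is a function of $\mathcal A_j$, and every processed signal entering $\Omega_0$ is a function of $\mathcal A$. Let $Z$ be the signal on the next link.

- If the link has weight $0$, no action is needed.
- If it has weight $1$ and enters $\Omega_j$, add $Z$ to $\mathcal A_j$. Then $\Phi$ grows by at most $H(Z)$.
- If it enters $\Omega_0$ from outside, add $Z$ to all four collections. Then $\Phi$ changes by $\sum_jH(Z|\mathcal A_j)-H(Z|\mathcal A)$. Since $H(Z|\mathcal A_j)\le H(Z|\mathcal A)$, this is at most $2H(Z)$. If the link leaves $\Omega_i$ for some $i\in J$, then $H(Z|\mathcal A_i)=0$, and the change is at most $H(Z)$.

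For an optimal partition, the final value thus satisfies $\Phi\le n\nu$. On the other hand, $\mathcal A_j$ now determines the observation of $t_j$. Fano's and Shearer's inequalities give

$$
\begin{aligned}
\Phi&=2H(\mathcal A)+\sum_jH(\mathcal A_j|\mathcal A)\\
&\ge2H(\mathcal A)+\sum_jH(M_{\mathsf W_j}|\mathcal A)-o(n)\\
&\ge2H(\mathcal A)+2H(M_{\mathsf E}|\mathcal A)-o(n)\ \ge\ 2H(M_{\mathsf E})-o(n).
\end{aligned}
$$

This proves (6). ∎

The bound (6) is not redundant. Consider $\mathsf E=\{12,13,23\}$ on the combination network with $C_{123}=2$ and $C_1=C_2=C_3=1$. The cut-set bounds permit a sum rate of $4$, while the sum capacity is $7/2$.

## V. Non-Rigid Message Sets

Let $\overline{\Gamma^*_m}$ be the closure of the set of entropy vectors $(H(Z_B))_{\emptyset\ne B\subseteq[1:m]}$ of $m$ random variables on finite alphabets. We use three known facts.

- The set $\overline{\Gamma^*_m}$ is a convex cone with non-empty interior [20]. By convexity, it contains all vectors of conditional entropies $(H(Z_B|X))_B$.
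- No algorithm decides, given $m$ and an integer vector $g$, whether $g\in\overline{\Gamma^*_m}$ [17].
- Ranks of subspaces over any field satisfy Ingleton's inequality, and some entropy vectors with $m=4$ violate it [21].

**Theorem 4.** *Let $\mathsf E$ be any non-rigid message set. From an integer vector $g$ with $0\le g(B)\le g([1{:}m])$ for all $B$, one can compute a wired network and an integer rate tuple such that the tuple lies in the capacity region if and only if $g\in\overline{\Gamma^*_m}$.*

*Consequently, for this fixed $\mathsf E$, no algorithm decides whether a given integer tuple lies in the capacity region of a given wired network. Moreover, on some wired network, an achievable tuple lies outside the linear capacity region over every finite field.*

*Proof.* Choose $S,T\in\mathsf E$ with $|S\setminus T|\ge2$. Number the receivers so that $1,2\in S\setminus T$ and $3\in T$. Join all other receivers to $s$ by wide links, and give all other messages rate zero. Below, a node is *given* a signal by a wide link from the head of the link that carries that signal.

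*Construction.* Put $c=g([1{:}m])+1$ and $\rho=mc+1$. The source sends signals $X$ and $X'$ on links of capacities $\rho$ and $c$. An encoder node is given both. It sends $Z_1,\dots,Z_m$ to separate nodes on links of capacity $c$. For each non-empty $B\subseteq[1{:}m]$, there are two *test nodes*.

- The upper test is given $Z_B$, and has a link of capacity $\rho+g(B)-c|B|$ from the encoder. Its *target* is $X$.
- The lower test is given $Z_B$ and $X$, and has a link of capacity $c-g(B)$ from the encoder. Its target is $X'$.

Enumerate the tests by $r=1,2,\dots$. Let $I_r$ denote the inputs just listed for test $r$, let $X_r\in\{X,X'\}$ be its target, and let $c_r\in\{\rho,c\}$ be the capacity of the link that carries the target. For each $r$, add the following.

- The source sends a signal $a_r$ on a link of capacity $c_r$.
- A new node sends a *carrier* $C_r$ on a link of capacity $c_r$. This node is given $a_r$ and the carrier of the preceding test with the same target. If there is no such test, it is given $a_r$ and $X_r$.
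- Test node $r$ is also given $C_r$ and $a_{<r}$. It sends $F_r$ to $t_1$ on a link of capacity $c_r$.

Receiver $t_2$ is given $a=(a_r)_r$. Receiver $t_3$ is given $a$ and the last carrier for each of the two targets. All capacities are positive integers. The rates are

$$
R_S=\sum_rc_r,\qquad R_T=\rho+c.
$$

*Necessity.* Take codes whose rates tend to this tuple and whose error probabilities vanish. Along a subsequence, all joint entropies of the finitely many signals and messages, divided by the block length, converge. Denote the limits by $\mathbf H$. Independence and determination are meant in this limiting sense.

Receiver $2$ recovers $M_S$ from $a$, whose links have total capacity $R_S$. So $a$ and $M_S$ determine each other. By the decoding at receiver $3$, the tuple $(a,X,X')$ determines both messages, and its links have total capacity $R_S+R_T$. Hence $X$, $X'$ and the $a_r$ are mutually independent, and each has entropy equal to the capacity of its link.

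Given $a$, the two last carriers determine $M_T$, whose entropy $\rho+c$ equals their total capacity. Each therefore has full entropy given $a$. The last carrier for the target $X_r$ is a function of $(C_r,a)$, so $\mathbf H(C_r|a_{\le r})\ge\mathbf H(C_r|a)=c_r$. Since $C_r$ is a function of $(X_r,a_{\le r})$,

$$
\mathbf H(X_r|C_r,a_{\le r})=0. \tag{7}
$$

Receiver $1$ recovers $M_S$ from the signals $F_r$, whose links also have total capacity $R_S$. These signals are thus independent, of full entropy, and determined by $a$. The tuple $F_{\le r}$ is also a function of $(X,X',a_{\le r})$, so

$$
\mathbf H(F_{\le r}|a_{\le r})\le\mathbf I(a;X,X'|a_{\le r})=0.
$$

As $F_{\le r}$ and $a_{\le r}$ have equal entropy, they determine each other, for every $r$. It follows that $(F_r,a_{<r})$ determines $a_r$. The inputs $(I_r,C_r,a_{<r})$ of test $r$ therefore determine $a_r$, and by (7) they determine $X_r$. Because $I_r$ is a function of $(X,X')$,

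$$
c_r\ge\mathbf H(C_r|I_r,a_{<r})\ge\mathbf H(a_r,X_r|I_r,a_{<r})=c_r+\mathbf H(X_r|I_r).
$$

So $I_r$ alone determines $X_r$, for every test.

For the upper test of $B$, the inputs $I_r$ have entropy at most $\rho+g(B)$ and determine $X$. Hence $\mathbf H(Z_B|X)\le g(B)$. The lower test gives

$$
c=\mathbf H(X'|X)\le\mathbf H(Z_B|X)+c-g(B).
$$

Therefore

$$
g(B)=\mathbf H(Z_B|X)\quad\text{for all }B, \tag{8}
$$

and $g\in\overline{\Gamma^*_m}$.

*Sufficiency.* Let $g\in\overline{\Gamma^*_m}$ and $0<\eta<1/2$. Choose a distribution whose entropy vector is within $\eta$ of $g$. For large $n$, a nearby joint type class $\mathcal T$ has projections $\mathcal T_B$ with

$$
\big|\tfrac1n\log_q|\mathcal T_B|-g(B)\big|\le2\eta.
$$

All fibers of the projection onto $\mathcal T_B$ have size $|\mathcal T|/|\mathcal T_B|$. Identify each $\mathcal T_{\{i\}}$ with a subset of $\mathbb F^{nc}$.

Split $M_S$ into the $a_r$ and $M_T$ into $(X,X')$. Represent $X'$ injectively by a point $(z_1,\dots,z_m)\in\mathcal T$ and an extra index of rate $1+2\eta$. The encoder sends $Z_i=z_i+\sigma_i(X)$, where the $\sigma_i$ are independent, uniformly random functions into $\mathbb F^{nc}$.

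The lower test of $B$ knows $X$, and hence $z_B$. The encoder sends it the position of $z$ in its fiber and the extra index. This takes rate at most $c-g(B)+6\eta$ and reveals $X'$.

To the upper test of $B$, the encoder sends a random hash of $X$ of rate $\rho+g(B)-c|B|+3\eta$. The test looks for a value $\tilde X$ with the correct hash such that $(Z_i-\sigma_i(\tilde X))_{i\in B}\in\mathcal T_B$. Each wrong value passes with probability at most $q^{-n(\rho+\eta)}$. By the union bound, some choice of the functions has vanishing error probability.

Let each carrier be the sum of the two signals from which it is formed. Test $r$ knows $X_r$ and $a_{<r}$, so it recovers $a_r$ from $C_r$ and sends $F_r=a_r$. Receivers $1$ and $2$ thus obtain $M_S$. Receiver $3$ knows $a$, and obtains both messages by subtraction.

This code exceeds no capacity by more than a factor $1+6\eta$. Rescaling the block length and letting $\eta\to0$ proves sufficiency.

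*Consequences.* A vector that violates $0\le g(B)\le g([1{:}m])$ is not in $\overline{\Gamma^*_m}$, so undecidability follows from [17]. Rational points are dense in the cone $\overline{\Gamma^*_4}$, so it contains an integer vector $g$ that violates Ingleton's inequality. The corresponding tuple is achievable. If linear codes approached it, then (8) would express $g$ as a limit of scaled rank functions, which is impossible. ∎

## VI. The Classification

**Theorem 5.** *Let $\mathbb F$ be a finite field and $\mathsf E$ a message set. The $\mathbb F$-linear capacity region equals the capacity region for every wired network if and only if $\mathsf E$ is two-level, or is all-but-one with at most three selective receivers.*

*Proof.* For all-but-one sets with $|J|\le3$, apply Theorem 3.

Two-level sets are covered by [8], whose argument we recall. Take integer rates that obey (1). Add a new receiver, fed by each selective $t_j$ through a link of capacity $R(\mathsf W_j)$, and by $s$ through a link whose capacity is the rest of $R(\mathsf E)$. By (1), its min-cut value is $R(\mathsf E)$. The linear multicast theorem [7] delivers $R(\mathsf E)$ symbols to it and to all non-selective receivers. The source inverts the transfer matrix to the new receiver in advance, so that each added link carries the intended message.

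Conversely, Theorem 4 excludes every non-rigid set. By Lemma 1, only all-but-one sets with $|J|\ge4$ remain. Appendix C gives, for each of these, a wired network on which linear codes of another characteristic outperform all $\mathbb F$-linear codes. ∎

With three receivers, every rigid message set satisfies the condition of Theorem 5. The classification then becomes a dichotomy for the capacity region itself.

**Corollary 1.** *Let $K=3$. Up to renumbering the receivers, exactly one of the following holds for $\mathsf E$.*

1. *It is contained in $\{1,2,3\}$, in $\{3,13,23\}$, or in $\{12,13,23,123\}$. The capacity region of every wired network is then given by the cut-set bounds, together with (6) if $\mathsf E\supseteq\{12,13,23\}$. Linear codes achieve it.*
2. *It contains $\{12,3\}$ or $\{123,3\}$. Membership in the capacity region of a wired network is then undecidable, and linear codes are not always optimal.*

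*Proof.* The first list is Lemma 1 for $K=3$. The second lists the pairs with $|S\setminus T|\ge2$. The conclusions follow from Theorems 3 and 4 and the two-level argument above. ∎

## VII. Conclusion

For groupcasting from one source over wired networks, a pairwise condition on the message set separates two regimes. If two receivers both desire one message and neither desires another, the capacity problem is undecidable. Otherwise, the linear capacity region has a min-cut description. That description is the capacity region for two-level message sets and whenever at most three receivers are selective. For all-but-one message sets, it also gives the capacity region of every linear deterministic BC.

One question remains. For all-but-one message sets with at least four selective receivers, the linear capacity region of a wired network can depend on the characteristic. We do not know whether nonlinear codes can then outperform linear codes of every characteristic.

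## Appendix A: Proof of Lemma 2

We use the following form of the noncommutative rank theorem [18], [19]. Let $\mathcal B$ be a linear space of maps $U\to U'$ between finite-dimensional $\Bbbk$-spaces. For a subspace $U_0\subseteq U$, let $\mathcal B(U_0)$ be the span of its images under $\mathcal B$. If $\dim\mathcal B(U_0)\ge\dim U_0$ for all $U_0$, then $\mathcal B\otimes\Bbbk^{d\times d}$ contains an injective map for some $d$.

Let $U$ consist of the tuples $(x,(X_u)_u)$, with $x\in P^h$ and $X_u\in P^{m_u}$ for each node $u$ other than a receiver. Fix $b>\dim U$. Let $\mathcal B$ consist of the maps with the following components, one for each node:

$$
\begin{aligned}
&D_sX_s-B_0x&&\in P^{m_s},\\
&D_vX_v-\textstyle\sum_uB_{uv}G_{uv}X_u&&\in P^{m_v}\quad\text{for each intermediate node }v,\\
&\textstyle\sum_uB_{ut_j}G_{ut_j}X_u\bmod N_{t_j}&&\in(P/N_{t_j})^b.
\end{aligned}
$$

Here the matrices $D$ and $B$ range independently over all scalar matrices of the appropriate sizes.

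Suppose that $\dim\mathcal B(U_0)<\dim U_0$. Because the matrices are arbitrary, $\mathcal B(U_0)$ is a direct sum over the nodes. Its component at a node $v$ other than a receiver is $N_v^{m_v}$ for some subspace $N_v\subseteq P$. Its component at a receiver has dimension divisible by $b$, and is therefore zero.

Together with the prescribed receiver labels, the spaces $N_v$ form a labeling $N$. Setting all matrices but one to zero shows that every element of $U_0$ has $x\in N_s^h$ and $X_u\in\mathcal X_u(N)$. Hence

$$
\dim U_0\le h\dim N_s+\sum_u\dim\mathcal X_u(N)=\dim\mathcal B(U_0)+h\dim N_s-\operatorname{val}(N).
$$

This contradicts the hypothesis of the lemma.

Some element of $\mathcal B\otimes\Bbbk^{d\times d}$ is thus injective. It has the displayed form for $d$ uses of the network and $dh$ source symbols. Injectivity is a Zariski-open condition, so we may take all matrices $D_v$ to be invertible. Use $D_s^{-1}B_0$ and $D_v^{-1}B_{uv}$ as encoders.

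If an input $x$ gives each $t_j$ only symbols from $N_{t_j}$, then $x$ and the signals it generates lie in the kernel of the injective map. So $x=0$. ∎

## Appendix B: Proof of Lemma 3

Call the labelings in the lemma *admissible*. They form a lattice under nodewise sum and intersection. Put $\delta(N)=h\dim N_s-\operatorname{val}(N)$. Since

$$
\mathcal X_u(N\cap N')=\mathcal X_u(N)\cap\mathcal X_u(N'),\qquad\mathcal X_u(N+N')\supseteq\mathcal X_u(N)+\mathcal X_u(N'),
$$

the function $\delta$ is supermodular. Its maximizers are therefore closed under sums, and there is a largest maximizer $N$. Suppose that $\delta(N)>0$.

Let $\mathcal D=N_s^\perp\subseteq\Bbbk^J$. This space contains the all-ones vector. Take $y\in\mathcal D$ with no zero coordinate. Coordinatewise multiplication by $y$ preserves $\delta$ and each hyperplane $\{x_j=0\}$, and it maps $N_s$ into $P_J$. So $yN$ is an admissible maximizer, and $yN_v\subseteq N_v$ for every $v$.

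As $\Bbbk$ is infinite, such vectors $y$ span $\mathcal D$. Every $N_v$ is thus stable under multiplication by $\mathcal D$. For $y,y'\in\mathcal D$ and $x\in N_s$, we get $\langle yy',x\rangle=\langle y',yx\rangle=0$. Hence $\mathcal D$ is a unital subalgebra of $\Bbbk^J$, and so is spanned by the indicators of the blocks of a partition of $J$.

It follows that $N_v=\bigoplus_A(N_v\cap\Bbbk^A)$ for every $v$, where $A$ ranges over the blocks, and that $N_s=\bigoplus_AP_A$. The function $\delta$ is additive over this decomposition, so some block $A$ has positive $\delta$. Values are non-negative, so $P_A\ne0$ and $|A|\ge2$.

Intersect every label of this block with $P_A$. This replaces each pair $\mathcal X_u\subseteq N_u^{m_u}$ by its intersection with $P_A^{m_u}$, which does not increase the codimension. The result is a subspace cut for $A$ of value less than $h(|A|-1)$. This contradicts $h\le\mu(A)$. ∎

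## Appendix C: Four Selective Receivers

Let $\mathbb F$ have characteristic $p$, and let $\mathsf E$ be all-but-one with $1,2,3,4\in J$. Join all other receivers to $s$ by wide links, and use only the messages $M_{\bar1},\dots,M_{\bar4}$. We apply Theorem 1 to these four messages. The capacities below are rational and may be scaled to integers.

*Base network.* For each pair $i<j$ in $[1{:}4]$, a node $v_{ij}$ has a unit link from $s$ and wide links to $t_i$ and $t_j$. A node $\tau$ has a unit link from $s$ and wide links to $t_1,\dots,t_4$.

By (2), a wide link $(u,v)$ forces $N_u\subseteq N_v$ in every optimal subspace cut. For $A=[1{:}4]$, the *intended* labels are $\{x_j=0\}$ at $t_j$, the one-dimensional space $\{x_i=x_j=0\}$ at $v_{ij}$, and $0$ at $\tau$. Their value is $6\cdot2+3=15$.

*Lattice operations.* We add nodes one at a time. The $k$th new node $w$ refers to two earlier nodes $u,v$, each a node $v_{ij}$ or a previously added node. It is of one of two kinds.

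- A *sum node* has wide links from $u$ and $v$, and a link of capacity $5^{-k}$ to $\tau$. Its intended label is $N_u+N_v$.
- An *intersection node* has wide links to $u$ and $v$, and a link of capacity $5^{-k}$ from $s$. Its intended label is $N_u\cap N_v$.

The network stays acyclic. A topological order lists $s$, the intersection nodes from newest to oldest, the $v_{ij}$, the sum nodes from oldest to newest, $\tau$, and the receivers.

Over every field, the intended labeling is optimal for $A=[1{:}4]$. To see this, note that a deviation at some $v_{ij}$ costs at least $1$, while all added nodes together can save less than $3/4$. Otherwise, suppose that the first deviation occurs at the $k$th added node. The wide links force its label to be too large if it is a sum node, and too small if it is an intersection node. This costs at least $5^{-k}$, while later nodes can save at most $3\sum_{l>k}5^{-l}<5^{-k}$.

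Consequently $\mu([1{:}4])<21/4$. The base links alone give $\mu(A)\ge11/2$ for $|A|=3$, $\mu(A)\ge6$ for $|A|=2$, and $\lambda(\{j\})\ge4$. Since $\frac34\cdot\frac{21}4<4$, Theorem 1 shows that the largest sum rate of linear codes with four equal rates is exactly $\mu([1{:}4])$, evaluated over the field in use.

*Dependence on the characteristic.* View the one- and two-dimensional subspaces of $P_{[1:4]}$ as the points and lines of a projective plane. We use von Staudt's classical construction of addition.

The labels of $v_{12},v_{23},v_{34},v_{14}$ are four points in general position. Choose affine coordinates in which they are $(0,0)$, $(0,1)$, and the points at infinity in the directions $(1,0)$ and $(1,-1)$. Sums and intersections produce the lines $y=0$ and $y=1$ and the vertical point at infinity.

From the point $(i,0)$, project vertically onto $y=1$, and then in the direction $(1,-1)$ onto $y=0$. This produces $(i+1,0)$. Continue until $(p,0)$ is reached. Every label so far has the same dimension over all fields.

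Finally, add a sum node for $(0,0)$ and $(p,0)$. Its intended label has dimension $1$ in characteristic $p$ and dimension $2$ otherwise. Hence $\mu([1{:}4])$ is strictly smaller in characteristic $p$ than in any other characteristic. Linear codes of another characteristic can be used on the same wired network, so its $\mathbb F$-linear capacity region is strictly smaller than its capacity region. ∎
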